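\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\pd}{\operatorname{pd}}
\newcommand{\sd}{\beta_{\mathrm{set}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sym}{\mathbin{\triangle}}

\title[The partition dimension of Jaccard space]{The partition dimension of Jaccard space is asymptotically a third of its metric dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

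\begin{abstract}
Give the subsets of an $n$-element set $X$ the Jaccard metric $\Jac(a,b)=|a\sym b|/|a\cup b|$. Kjos-Hanssen showed that $(2+o(1))\,n/\log_2n$ landmarks are necessary and sufficient to identify every subset by its distances, just as for the Hamming metric. We ask what happens when each measurement is the distance to the nearest member of a \emph{set} of landmarks, and prove that the partition dimension is
\[
\pd(2^X,\Jac)=\Big(\frac23+o(1)\Big)\frac{n}{\log_2 n}.
\]
The answer is the same if the sets may overlap. For the Hamming metric, by contrast, the constant remains $2$. The lower bound combines entropy with the Efron--Stein inequality. For the upper bound we construct random, exponentially large sets of landmarks for which a single distance, read as a fraction, reports the approximate outcomes of three weighings.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set of $n\ge1$ elements. \emph{Jaccard space} is the power set $2^X$ with the metric
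\[
\Jac(a,b)=\frac{|a\sym b|}{|a\cup b|},\qquad \Jac(\emptyset,\emptyset)=0.
\]
The \emph{metric dimension} $\beta(M,d)$ of a finite metric space is the smallest number of points, called \emph{landmarks}, such that every point of $M$ is determined by its list of distances to them. Lladser and Paradise \cite{LP} found that for Jaccard space it has order $n/\log n$, and Kjos-Hanssen obtained the constant.

\begin{theorem}[Kjos-Hanssen \cite{KH}]\label{thm:KH}
As $n\to\infty$, $\ \beta(2^X,\Jac)=(2+o(1))\,n/\log_2n$.
\end{theorem}

This is the constant of the coin-weighing problem \cite{ER,Lin,CM}, and also that of the Hamming metric $\Ham(a,b)=|a\sym b|$. Although a Jaccard distance has both a numerator and a denominator, it is thus worth only one weighing. The reason is that once $|a|$ is known, the numerator and denominator of $\Jac(a,r)$ determine each other for a fixed landmark $r$.

That reason disappears if we measure the distance $d(a,S)=\min_{r\in S}d(a,r)$ to a nonempty \emph{set} $S$ of landmarks, because the size of the nearest landmark now depends on $a$. How much is such a distance worth?

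Say that nonempty sets $S_1,\dots,S_k\subseteq M$ form a \emph{resolving family} if
\[
a\longmapsto\big(d(a,S_1),\dots,d(a,S_k)\big)
\]
is injective, and let $\sd(M,d)$ be the least possible $k$. Maps of this form are the Fr\'echet embeddings of metric geometry \cite{BLMN}. If the $S_j$ are required to partition $M$, the least $k$ is the \emph{partition dimension} $\pd(M,d)$, introduced for graphs by Chartrand, Salehi and Zhang \cite{CSZ}. Using singletons and one part for the remaining points, as they did, gives
\begin{equation}\label{eq:trivial}
\sd(M,d)\le\pd(M,d)\le\beta(M,d)+1.
\end{equation}
To our knowledge neither parameter has been studied for Jaccard space. Theorem~\ref{thm:KH} and the fact that $\Jac$ takes $O(n^2)$ values place both between $(\frac12+o(1))\,n/\log_2n$ and $(2+o(1))\,n/\log_2n$. Neither end is the truth.

\begin{theorem}\label{thm:main}
As $n=|X|\to\infty$, both $\pd(2^X,\Jac)$ and $\sd(2^X,\Jac)$ equal
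\[
\Big(\frac23+o(1)\Big)\frac{n}{\log_2n}=\Big(\frac13+o(1)\Big)\,\beta(2^X,\Jac).
\]
For every $n\ge1$, both are at least $2n/\log_2(4\pi e\,n^3)$.
\end{theorem}

For the Hamming metric, sets of landmarks give no first-order saving (Remark~\ref{rem:hamming}). So partition dimension separates two metrics whose metric dimensions are asymptotically equal. We also show that the full saving requires very large sets: for fixed $0<\alpha<1$, a resolving family of sets of size at most $\exp(n^\alpha)$ has at least $\big(\frac{2}{2+\alpha}-o(1)\big)n/\log_2n$ members (Theorem~\ref{thm:lower}).

The factor $3$ arises as follows. For most $a$, the distance $\Jac(a,S)$ lies in a window of width about $n^{-1/2}$, which contains $O(n^{3/2})$ fractions with denominator at most $n$. A weighing has about $n^{1/2}$ likely outcomes, so there is room for three weighings and no more. We store one of them in the approximate \emph{value} of $\Jac(a,S)$ and two in its \emph{denominator}. This requires landmarks of very different sizes to compete on equal terms for being nearest. It also requires that the resulting fraction not cancel too much. We achieve both by prescribing $|r\setminus a|$ and $|a\setminus r|$ separately for the nearest landmark $r$, with an error that is a small power of $n$.

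\section{Preliminaries}

\subsection{Known facts}

From \cite{KH} we take the following observation.

\begin{lemma}[{\cite[Lemma 2.1 and Theorem 4.1]{KH}}]\label{lem:slice}
We have $\Jac(a,X)=1-|a|/n$. If $|a|=|b|$ and $\Jac(a,r)=\Jac(b,r)$, then $|a\cap r|=|b\cap r|$.
\end{lemma}

Entropy $H$ is measured in bits. An integer-valued random variable $V$ satisfies
\begin{equation}\label{eq:entropy}
H(V)\le\tfrac12\log_2\big(2\pi e(\Var V+\tfrac1{12})\big);
\end{equation}
see \cite[Ch.~8]{CT} or \cite[\S2.3]{KH}. For a uniformly random $A\subseteq X$ and any $F\colon2^X\to\mathbb R$, the Efron--Stein inequality \cite[Thm.~3.1]{BLM} reads
\begin{equation}\label{eq:ES}
\Var F(A)\le\frac14\sum_{x\in X}\E\big(F(A\cup\{x\})-F(A\setminus\{x\})\big)^2.
\end{equation}
Hoeffding's inequality \cite[Thm.~2.8]{BLM} says that a sum of $N$ independent variables, each confined to an interval of length $L$, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(NL^2))$. We also use the Littlewood--Offord inequality of Erd\H{o}s.

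\begin{lemma}[Erd\H{o}s \cite{Erd}]\label{lem:LO}
Let $z_1,\dots,z_N$ be real numbers with $|z_i|\ge\eta>0$, where $N\ge1$. With independent uniform signs, $\sum\pm z_i$ lies in a given open interval of length $2\eta$ with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}\le\min(\frac12,N^{-1/2})$.
\end{lemma}

\subsection{Families with a prescribed smallest intersection}

The intersection of a random set with a fixed set $B$ has square-root fluctuations. The smallest intersection over a large random family is much more stable. The next lemma is a version of the standard random covering argument. Its important feature is that part (b) degrades slowly when $B$ has the wrong size.

\begin{lemma}\label{lem:mask}
Let $Y\subseteq X$, let $\ell\le|Y|$ and $1\le p\le\ell/24$ be integers, and let $K\ge0$. There is a random family $\G(Y,\ell,p)$ of subsets of $Y$ such that, for each fixed $B\subseteq Y$, both of the following hold with probability at least $1-e^{-n^2}-4n^22^{-K}$.
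\begin{enumerate}
\item[(a)] If $|B|=\ell$, then some $g\in\G(Y,\ell,p)$ has $|g\cap B|=p$.
\item[(b)] Every $g\in\G(Y,\ell,p)$ has $|g\cap B|\ge p-K-\frac14\big||B|-\ell\big|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=4p/(\ell+4p)$, $\rho_i=\Pr[\Bin(\ell,\theta)=i]$ and $\Phi_j(t)=\Pr[\Bin(j,\theta)\le t]$. For $1\le i\le p$,
\[
\frac{\rho_{i-1}}{\rho_i}=\frac{i}{\ell-i+1}\cdot\frac{\ell}{4p}\le\frac12,
\]
so $\Phi_\ell(p-t)\le2^{1-t}\rho_p$ for all real $t\ge0$. If $j\ge\ell$ then $\Phi_j\le\Phi_\ell$. If $j<\ell$, requiring the last $\ell-j$ trials to fail gives $(1-\theta)^{\ell-j}\Phi_j\le\Phi_\ell$. Since $(1-\theta)^{-1}\le\frac76<2^{1/4}$, in both cases $\Phi_j\le2^{|j-\ell|/4}\Phi_\ell$. Therefore
\[
\Phi_j\big(p-K-\tfrac14|j-\ell|\big)\le2^{1-K}\rho_p\qquad(j\ge0).
\]
Let the family consist of $N=\lceil n^2/\rho_p\rceil$ independent random sets, each containing every element of $Y$ independently with probability $\theta$. Then (a) fails with probability at most $(1-\rho_p)^N\le e^{-n^2}$, and (b) with probability at most $N2^{1-K}\rho_p\le4n^22^{-K}$.
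\end{proof}

\subsection{Fractions with little cancellation}

\begin{lemma}\label{lem:gcd}
Fix $0<\delta<1$, let $n$ be sufficiently large in terms of $\delta$, and put $K=\lceil n^\delta\rceil$ and $R=\lfloor K\ln n\rfloor$. For all integers $u_0,v$ with $R<v\le n$, there is an integer $0\le j<K^5$ such that
\[
\gcd(v',u')<K^3\quad\text{for all integers $v',u'$ with }|v'-v|\le R,\ \ |u'-u_0-j|\le R.
\]
\end{lemma}

\begin{proof}
There are $2R+1$ choices of $v'$, all in $[1,2n]$. Each has $n^{o(1)}$ divisors \cite[Thm.~315]{HW}. The relevant $u'$ lie in an interval of length at most $2K^5$, which contains at most $2K^2+1$ multiples of any divisor that is at least $K^3$. Each such multiple excludes at most $2R+1$ values of $j$. In total at most $(2R+1)^2(2K^2+1)n^{o(1)}=K^4n^{o(1)}<K^5$ values are excluded.
\end{proof}

\section{The lower bound}

We follow the Erd\H{o}s--R\'enyi argument \cite{ER} in the entropy form used in \cite{KH}, after conditioning on the denominator.

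\begin{theorem}\label{thm:lower}
Every resolving family $S_1,\dots,S_k$ of $(2^X,\Jac)$ satisfies
\[
k\ge\frac{2n}{\log_2(4\pi e\,n^3)}.
\]
If $0<\alpha<1$ is fixed and $|S_j|\le\exp(n^\alpha)$ for all $j$, then $k\ge\big(\frac2{2+\alpha}-o(1)\big)n/\log_2n$.
\end{theorem}

\begin{proof}
Let $A\subseteq X$ be uniformly random. Since the family is resolving,
\begin{equation}\label{eq:subadd}
n=H(A)\le\sum_{j=1}^kH\big(\Jac(A,S_j)\big).
\end{equation}
Fix $S=S_j$ and write $F(a)=\Jac(a,S)$. By the triangle inequality,
\[
|F(A\cup\{x\})-F(A\setminus\{x\})|\le\frac1{Z+1},\qquad Z=|A\setminus\{x\}|\sim\Bin(n-1,\tfrac12).
\]
Moreover
\[
\E\frac1{(Z+1)^2}\le\E\frac2{(Z+1)(Z+2)}=\frac{2^{2-n}}{n(n+1)}\sum_{i=0}^{n-1}\binom{n+1}{i+2}\le\frac8{n(n+1)}.
\]
Hence \eqref{eq:ES} gives $\Var F(A)\le2/(n+1)$.

Choose a member $r\in S$ nearest to $A$ by a fixed rule, and put $V=|A\sym r|$ and $U=\max(|A\cup r|,1)$. Then $F(A)=V/U$. With $\mu=\E F(A)$,
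\[
\E\Var(V\mid U)\le\E(V-\mu U)^2\le n^2\Var F(A)\le2n-1.
\]
Applying \eqref{eq:entropy} conditionally on $U$ and using concavity of the logarithm, we get
\begin{equation}\label{eq:one}
H(F(A))\le H(U)+H(V\mid U)\le H(U)+\tfrac12\log_2(4\pi e\,n).
\end{equation}
As $H(U)\le\log_2n$, the first assertion follows from \eqref{eq:subadd}.

Now suppose $|S|\le\exp(n^\alpha)$, and put $t=n^{(1+\alpha)/2}$. By Hoeffding's inequality, outside an event of probability at most $4\exp(-n^\alpha)$, both $|A\cap r|$ and $|A\setminus r|$ are within $t$ of their means for all $r\in S$. In that case
\[
|A\cup r|=\frac{n+|r|}2+O(t),\qquad\Jac(A,r)=\frac n{n+|r|}+O(t/n)\qquad(r\in S).
\]
The function $s\mapsto n/(n+s)$ has derivative at most $-1/(4n)$ on $[0,n]$. So the size of a nearest landmark is within $O(t)$ of the largest size occurring in $S$, and $U$ lies in a fixed interval of length $O(t)$. Thus $H(U)\le\log_2t+O_\alpha(1)$. Now \eqref{eq:one} gives $H(F(A))\le(1+\frac\alpha2)\log_2n+O_\alpha(1)$, and \eqref{eq:subadd} finishes the proof.
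\end{proof}

\section{The upper bound}

\begin{theorem}\label{thm:upper}
Fix an integer $h\ge100$ and put $\delta=1/h$. As $n\to\infty$,
\[
\pd(2^X,\Jac)\le\Big(\frac{1+2\delta}{\frac32-19\delta}+10\,\delta\log_2\frac e\delta+o(1)\Big)\frac n{\log_2n}.
\]
\end{theorem}

In this section $n$ is sufficiently large in terms of $h$, and implied constants depend only on $h$. As in Lemma~\ref{lem:gcd}, let $K=\lceil n^\delta\rceil$ and $R=\lfloor K\ln n\rfloor$. Note that $K^6=o(\sqrt n)$.

Reserve a set $T\subseteq X$ with $\log_2n\le|T|<\log_2n+h$ and $h\mid n-|T|$. It serves only to keep the parts disjoint. Consider pairs of distinct sets $a,b$ with $|a|=|b|$ and $a\cap T=b\cap T$. Call such a pair \emph{close} if $|a\sym b|\le2\delta n$, and \emph{far} otherwise. Call a set $a$ \emph{central} if $\delta n\le|a|\le(1-\delta)n$. In a far pair $|a\setminus b|=|b\setminus a|>\delta n$, so both members are central.

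Close pairs are separated by a few ordinary landmarks, by the usual union bound \cite{ER,LP}.

\begin{lemma}\label{lem:close}
There is a family of at most $k_0=\lceil10\,\delta\log_2(e/\delta)\,n/\log_2n\rceil$ subsets of $X\setminus T$ such that every close pair $a,b$ has $\Jac(a,r)\ne\Jac(b,r)$ for some $r$ in the family.
\end{lemma}

\begin{proof}
Choose $k_0$ independent uniform subsets $r$ of $X\setminus T$. By Lemma~\ref{lem:slice}, it suffices that no nonzero $z\in\{0,\pm1\}^{X\setminus T}$ with support of size $d\le2\delta n$ has $\sum_{x\in r}z_x=0$ for all of them. For one $r$ this has probability at most $\min(\frac12,d^{-1/2})$, by Lemma~\ref{lem:LO}. For $1\le t\le n$, at most $(2en/t)^t$ vectors have $d\le t$. Splitting at $d=\sqrt n$, the failure probability is at most
\[
(2e\sqrt n)^{\sqrt n}\,2^{-k_0}+(e/\delta)^{2\delta n}\,n^{-k_0/4}=o(1).\qedhere
\]
\end{proof}

\subsection{Three random weighings}

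Fix a partition of $X\setminus T$ into ordered \emph{blocks} of size $h$. For a block $I=(x_1,\dots,x_h)$ put
\[
y_I(a)=\sum_{i:\,x_i\in a}2^{-i}\in[0,1),\qquad y(a)=(y_I(a))_I.
\]
Binary weights are familiar from the constructions of detecting matrices \cite{Lin,CM}. Here they reduce the number of differences to be considered: $y(a)-y(b)$ takes at most
\begin{equation}\label{eq:diff}
(2^{h+1})^{n/h}=2^{(1+\delta)n}
\end{equation}
values, whereas differences of indicator vectors take $3^n$.

A \emph{random design} assigns each block $I$ uniformly to one of five regions $P,Q,W_1,W_2,W_3$ and gives it a uniform sign $\xi_I$, all choices being independent. We identify each region with the union of its blocks. The three \emph{weighings} of the design are
\[
w_i(a)=\sum_{I\subseteq W_i}\xi_I\,y_I(a)\qquad(i=1,2,3).
\]
They satisfy $|w_i(a)-w_i(b)|\le|(a\sym b)\cap W_i|$. The design \emph{confuses} $a$ and $b$ if
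\[
|w_i(a)-w_i(b)|\le2K^6\qquad\text{for }i=1,2,3.
\]
This condition depends on the pair only through $y(a)-y(b)$.

\begin{lemma}\label{lem:confuse}
A random design confuses a given far pair with probability at most $n^{-(3/2-19\delta)}$.
\end{lemma}

\begin{proof}
The vector $y(a)-y(b)$ has at least $2\delta^2n$ nonzero entries, each of absolute value at least $2^{-h}$. With probability $1-e^{-\Omega(n)}$, each $W_i$ receives at least $\delta^2n/5$ of the corresponding blocks. Given such regions, the three differences $w_i(a)-w_i(b)$ are independent. By Lemma~\ref{lem:LO}, each lies in $[-2K^6,2K^6]$ with probability $O(K^6/\sqrt n)$. The probability of confusion is therefore $O(K^{18}n^{-3/2})$.
\end{proof}

\subsection{Construction of one part}

Fix a \emph{tag} $\tau\subseteq T$ and draw a random design. Then draw the families $\G(Y,\ell,p)$ of Lemma~\ref{lem:mask} for $Y\in\{P,Q\}$ and all integers $\ell\le|Y|$ and $1\le p\le\ell/24$. From these data we build a set $S$ of landmarks. The intended approximate value of $\Jac(a,S)$ is
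\[
f(a)=\frac1{K^4}+\frac{w_3(a)}{8n}.
\]
Call $c\subseteq X$ \emph{admissible} if
\[
c\cap T=\tau,\qquad|P\setminus c|\ge\frac{\delta n}{10},\qquad|Q\cap c|\ge\frac{\delta n}{10},\qquad|w_i(c)|\le K\sqrt n\quad(i=1,2,3).
\]
For such $c$ we have $\frac12K^{-4}\le f(c)\le2K^{-4}$. On admissible sets, the pair
\[
\big(\lfloor w_1(c)/K^6\rfloor,\ \lfloor w_2(c)/K^6\rfloor\big)
\]
takes at most $(2\sqrt n/K^5+2)^2\le9n/K^{10}$ values. Number these values $1,2,\dots$, and let the \emph{label} $\lambda(c)$ be the number of the value taken at $c$.

We assign to each admissible $c$ an intended numerator $v(c)$ and denominator $u(c)$. Put
\[
u_0=|c|+2K^5\lambda(c),\qquad v(c)=\lceil f(c)\,u_0\rceil.
\]
Since $\delta n/10\le|c|\le n-\delta n/10$ and $2K^5\lambda(c)\le18n/K^5$,
\begin{equation}\label{eq:vrange}
\frac{\delta n}{20K^4}\le v(c)\le\frac{2n}{K^4}+1.
\end{equation}
Let $j$ be the least integer supplied by Lemma~\ref{lem:gcd} for $u_0$ and $v(c)$, and define
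\[
p(c)=2K^5\lambda(c)+j,\qquad q(c)=v(c)-p(c),\qquad u(c)=|c|+p(c)=u_0+j.
\]
Then $p(c)\le27n/K^5$. Together with \eqref{eq:vrange}, this gives $1\le p(c),q(c)\le\delta n/240$ and $\delta n/10\le u(c)\le n$. By construction,
\begin{gather}
|v(c)-f(c)u(c)|\le2K,\label{eq:ratio}\\
\lambda(c)\ne\lambda(c')\ \Longrightarrow\ |p(c)-p(c')|>K^5,\label{eq:labels}\\
|v'-v(c)|\le R,\ \ |u'-u(c)|\le R\ \Longrightarrow\ \gcd(v',u')<K^3.\label{eq:clean}
\end{gather}

Let $S(c)$ consist of all $r\subseteq X$ such that
\begin{enumerate}
\item[(S1)] $r$ agrees with $c$ outside $P\cup Q$;
\item[(S2)] $|r\cap P|=|c\cap P|+p(c)$, and $r$ contains some member of $\G(P,|P\setminus c|,p(c))$;
\item[(S3)] $|r\cap Q|=|c\cap Q|-q(c)$, and $r$ is disjoint from some member of $\G(Q,|Q\cap c|,q(c))$.
\end{enumerate}
The two families are defined, by the bounds on $p(c)$ and $q(c)$. Finally let $S=\bigcup_cS(c)$, the union being over all admissible $c$. Every $r\in S$ has $r\cap T=\tau$.

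\begin{definition}
A central set $a$ is \emph{good} for this construction if
\begin{itemize}
\item $\hat a=(a\setminus T)\cup\tau$ is admissible, and
\item conclusions (a) and (b) of Lemma~\ref{lem:mask} hold for all the families $\G(P,\cdot,\cdot)$ with $B=P\setminus a$, and for all the families $\G(Q,\cdot,\cdot)$ with $B=Q\cap a$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
Each fixed central set is good with probability at least $1-2^{-K/2}$.
\end{lemma}

\begin{proof}
Each of $|P\setminus a|$ and $|Q\cap a|$ is a sum over blocks of independent variables in $[0,h]$, with mean at least $(\delta n-|T|)/5$. Each $w_i(\hat a)=w_i(a)$ is a sum of at most $n$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, $\hat a$ fails to be admissible with probability at most $e^{-\Omega(n)}+6e^{-K^2/2}$. Given the design, there are at most $2n^2$ families, so the second condition fails with probability at most $2n^2(e^{-n^2}+4n^22^{-K})$. The sum of these bounds is at most $2^{-K/2}$.
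\end{proof}

\subsection{What one distance reveals}

The main step is to show that, for a good set, a nearest landmark has almost its intended numerator and denominator, and comes from an admissible set with almost the right weighings.

\begin{lemma}\label{lem:nearest}
Let $a$ be good. Then $S\ne\emptyset$ and $\Jac(a,S)=f(a)+O(K/n)$. If $r\in S(c)$ is a member of $S$ nearest to $a$, then each of
\begin{equation}\label{eq:list}
|a\sym r|-v(c),\qquad|a\cup r|-u(c),\qquad|a|-|c|,\qquad w_i(a)-w_i(c)\quad(i=1,2,3)
\end{equation}
is $O(K)$.
\end{lemma}

\begin{proof}
We first find one nearby landmark. By Lemma~\ref{lem:mask}(a), there are $g\in\G(P,|P\setminus a|,p(\hat a))$ and $g'\in\G(Q,|Q\cap a|,q(\hat a))$ with $|g\setminus a|=p(\hat a)$ and $|g'\cap a|=q(\hat a)$. The set $(\hat a\cup g)\setminus g'$ belongs to $S(\hat a)$, and its distance from $\hat a$ is $v(\hat a)/u(\hat a)$. We have $f(\hat a)=f(a)$ and $\Jac(a,\hat a)\le|T|/(\delta n)$. So \eqref{eq:ratio} and the triangle inequality give
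\begin{equation}\label{eq:own}
\Jac(a,S)\le f(a)+O(K/n).
\end{equation}

Now take any admissible $c$ and any $r\in S(c)$. Write $p,q,u,v$ for the values at $c$, and put
\begin{align*}
e_P&=|(r\setminus a)\cap P|-p,&e_P'&=|(a\setminus r)\cap P|,\\
e_Q&=|(a\setminus r)\cap Q|-q,&e_Q'&=|(r\setminus a)\cap Q|,\\
e_0&=|(a\sym c)\setminus(P\cup Q)|,&D&=|e_P|+e_P'+|e_Q|+e_Q'+e_0.
\end{align*}
Only $e_P$ and $e_Q$ can be negative. By (S1)--(S3),
\begin{gather}
|c\cap P|-|a\cap P|=e_P-e_P',\qquad|a\cap Q|-|c\cap Q|=e_Q-e_Q',\label{eq:sizes}\\
|a\sym r|=v+e_P+e_P'+e_Q+e_Q'+e_0.\label{eq:num}
\end{gather}
Also $|r|=u-q$, so
\[
|a\cup r|=|r|+|a\setminus r|=u+e_Q+e_P'+|(a\setminus c)\setminus(P\cup Q)|.
\]
These identities and $|w_i(a)-w_i(c)|\le e_0$ show that every quantity in \eqref{eq:list} has absolute value at most $D$.

By (S2), $r$ contains some $g\in\G(P,|P\setminus c|,p)$, and then $e_P+p\ge|g\cap(P\setminus a)|$. By \eqref{eq:sizes}, the sizes of $P\setminus a$ and $P\setminus c$ differ by at most $|e_P|+e_P'$. Hence Lemma~\ref{lem:mask}(b) gives
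\[
e_P\ge-K-\tfrac14(|e_P|+e_P'),
\]
and consequently
\[
e_P+e_P'=|e_P|+e_P'+2\min(e_P,0)\ge\tfrac12(|e_P|+e_P')-2K.
\]
Likewise, by (S3), $r$ avoids some $g'\in\G(Q,|Q\cap c|,q)$, so $e_Q+q\ge|g'\cap(Q\cap a)|$. The same argument gives $e_Q+e_Q'\ge\frac12(|e_Q|+e_Q')-2K$. Substituting in \eqref{eq:num},
\[
|a\sym r|\ge v+\tfrac12D-4K.
\]
On the other hand $0<f(a)\le\frac18$, $|f(a)-f(c)|\le D/(8n)$ and $u\le n$. So by \eqref{eq:ratio},
\[
f(a)\,|a\cup r|\le f(a)(u+D)\le f(c)u+\tfrac14D\le v+2K+\tfrac14D.
\]
Subtracting, we obtain
\begin{equation}\label{eq:stability}
\big(\Jac(a,r)-f(a)\big)\,|a\cup r|\ge\tfrac14D-6K.
\end{equation}
Since $|a\cup r|\ge\delta n$, this shows $\Jac(a,S)\ge f(a)-O(K/n)$. If $r$ is nearest to $a$, then \eqref{eq:own} bounds the left side of \eqref{eq:stability} above by $O(K)$. Hence $D=O(K)$, as required.
\end{proof}

\begin{lemma}\label{lem:three}
If $a$ and $b$ are good, $|a|=|b|$ and $\Jac(a,S)=\Jac(b,S)$, then the design confuses $a$ and $b$.
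\end{lemma}

\begin{proof}
The value of the distance gives the third weighing. Indeed, by Lemma~\ref{lem:nearest},
\[
|w_3(a)-w_3(b)|=8n\,|f(a)-f(b)|=O(K).
\]
The denominator gives the other two. Let $m=|a|=|b|$, and let $r\in S(c)$ and $r'\in S(c')$ be nearest to $a$ and $b$ respectively. Let $d$ be the denominator of the common distance in lowest terms. The errors in Lemma~\ref{lem:nearest} are at most $R$, so \eqref{eq:clean} gives
\[
d=\frac{|a\cup r|}{\gcd(|a\sym r|,|a\cup r|)}>\frac{\delta n}{K^3}>\frac{3n}{K^4}.
\]
By \eqref{eq:vrange} and Lemma~\ref{lem:nearest},
\[
m\le|a\cup r|\le m+|a\sym r|\le m+3n/K^4,
\]
and $|b\cup r'|$ lies in the same interval. Both are multiples of $d$, so they are equal. Using Lemma~\ref{lem:nearest} again,
\[
p(c)=u(c)-|c|=|a\cup r|-m+O(K)=|b\cup r'|-m+O(K)=p(c')+O(K).
\]
By \eqref{eq:labels}, $\lambda(c)=\lambda(c')$. Thus for $i=1,2$ we have $|w_i(c)-w_i(c')|<K^6$, and so $|w_i(a)-w_i(b)|\le K^6+O(K)\le2K^6$.
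\end{proof}

\subsection{Assembling the partition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
k=\Big\lceil\frac{1+2\delta}{\frac32-19\delta}\cdot\frac n{\log_2n}\Big\rceil,\qquad s=\lceil6n/K\rceil=o(k).
\]
Choose distinct tags $\tau_1,\dots,\tau_k\subseteq T$ with $2\le|\tau_j|<|T|$. This is possible because $2^{|T|}-|T|-2\ge k$. Run the construction independently for each tag, obtaining $S_1,\dots,S_k$. We claim that with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] every central set is good for more than $k-s$ of the constructions;
\item[(ii)] every far pair is confused by fewer than $k-2s$ of the designs.
\end{enumerate}
By Lemma~\ref{lem:good}, (i) fails with probability at most $2^n2^k2^{-sK/2}\le2^{k-2n}$. For (ii) we need a union bound only over the differences counted in \eqref{eq:diff}. By Lemma~\ref{lem:confuse}, it fails with probability at most
\[
2^{(1+\delta)n}\,2^k\,n^{-(3/2-19\delta)(k-2s)}\le2^{-\delta n+o(n)}.
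\]
Fix an outcome satisfying (i) and (ii).

As parts, take the nonempty sets $S_j$, and a one-point part for each of the following landmarks: $X$, the sets $\{x\}$ with $x\in T$, and the sets from Lemma~\ref{lem:close}. These landmarks meet $T$ in $|T|$, one or no elements, so the choice of tags makes all the parts disjoint. Put any remaining points of $2^X$ in one more part. There are at most $k+k_0+|T|+2$ parts, which is the required bound.

Suppose that distinct sets $a,b$ have the same distance to every part. Lemma~\ref{lem:slice} gives $|a|=|b|$ and $a\cap T=b\cap T$. By Lemma~\ref{lem:close} the pair is far, so both sets are central. By (i), both are good for at least $k-2s$ of the constructions. For each of these $S_j$ is nonempty, and Lemma~\ref{lem:three} shows that its design confuses $a$ and $b$. This contradicts (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and the Hamming cube}

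The explicit lower bound is Theorem~\ref{thm:lower}. Combining it with \eqref{eq:trivial} and Theorem~\ref{thm:upper}, and letting $h\to\infty$ after $n\to\infty$, we get
\[
\frac23\le\liminf_{n\to\infty}\frac{\sd(2^X,\Jac)\log_2n}n\le\limsup_{n\to\infty}\frac{\pd(2^X,\Jac)\log_2n}n\le\frac23.
\]
The comparison with $\beta(2^X,\Jac)$ follows from Theorem~\ref{thm:KH}. \qed

\begin{remark}\label{rem:hamming}
For the Hamming metric the classical argument applies to sets with almost no change. The variable $\Ham(A,S)$ is an integer, and its variance is at most $n/4$ by \eqref{eq:ES}. So \eqref{eq:entropy} and subadditivity give
\[
\frac{2n}{\log_2\big(\pi e(\frac n2+\frac16)\big)}\le\sd(2^X,\Ham)\le\pd(2^X,\Ham)\le\beta(2^X,\Ham)+1.
\]
It is known that $\beta(2^X,\Ham)=(2+o(1))\,n/\log_2n$ \cite{ER,Lin,CM}; see \cite{Cohen} for a recent second-order lower bound. Hence all three parameters have constant $2$. In particular, $\pd(2^X,\Jac)/\pd(2^X,\Ham)\to\frac13$, while $\beta(2^X,\Jac)/\beta(2^X,\Ham)\to1$.
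\end{remark}

\section{Concluding remarks}

\begin{question}
For $0<\alpha<1$, is the constant $2/(2+\alpha)$ in Theorem~\ref{thm:lower} attained by families of sets of size at most $\exp(n^\alpha)$? Our construction does not address this. It places a landmark within distance $o(1)$ of every good set, which takes exponentially many landmarks.
\end{question}

\begin{question}
The lower bound in Theorem~\ref{thm:main} is $\frac{2n}{3\log_2n}\big(1-O(1/\log n)\big)$. Is there an upper bound with relative error $O(\log\log n/\log n)$? Can the constant $\frac23$ be attained by an explicit partition, with a polynomial-time algorithm that recovers a set from its distances?
\end{question}

\end{document}
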